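\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{A.\arabic{auxlemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\cPol}{\overline{\mathrm{Pol}}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Trade-Off Between Memory, Nonlinearity, and Size in Reservoir Computing With Stochastic Inputs}
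\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the polynomial degree that the readout of a reservoir computer needs in order to approximate, in $L^p$ with $1<p<\infty$, all functionals of the last $K$ values of a quantized stationary ergodic input. For $N$ neurons, degree $d$, and input entropy rate $h$, the asymptotic threshold is $\log\binom{NK+d}{d}=hK$. Below it no reservoir succeeds, even if the readout sees an unlimited number of delayed states. For a fixed reservoir, almost every binary task is then asymptotically approximated no better than by zero. Above the threshold all tasks can be solved, and for each $N$ a single reservoir does so for every input law. In particular, when the input has positive entropy, no number of delays makes a finite reservoir universal with readouts of bounded degree. This obstruction is tied to a fixed sampling rate: for a generic scalar observation of a smooth flow, quadratic readouts of sufficiently finely spaced delays are universal.
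\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{niversality} theorems guarantee that a family of learning machines can reach any prescribed accuracy. They usually leave open which resources have to grow along the way, and at what rate one resource can replace another. This paper answers these questions for reservoir computers with polynomial readouts. A reservoir computer \cite{JaegerHaas} processes an input sequence $\mathbf z_t\in\R^n$ through the equations
\begin{equation}\label{eq:RC}
\mathbf x_t=F(\mathbf x_{t-1},\mathbf z_t),\qquad y_t=R(\mathbf x_t),
\end{equation}
where $\mathbf x_t\in\R^N$ collects the states of $N$ neurons. The appeal of the method is that one reservoir map $F$ serves many tasks and only the readout $R$ is adapted to each of them.

The oldest universal family consists of linear reservoirs with polynomial readouts. It approximates fading memory filters uniformly on bounded inputs \cite{BoydChua,GO18}. Gonon and Ortega \cite{GononOrtega} showed that it approximates every $p$-integrable functional of a stochastic input with exponential moments, with no continuity assumption on the target. Their construction lets two quantities grow freely: the length of a delay line and the degree of the readout.

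In applications the first of these is cheap and the second is not. Next generation reservoir computers apply a quadratic or cubic readout to delayed inputs \cite{Gauthier}. Small nonlinear reservoirs, down to a single neuron, are combined with hundreds of delays in the output layer \cite{Sakemi,Duan}, and Duan et al.\ \cite{Duan} show that delays can replace neurons as far as embedding the input dynamics is concerned. It is therefore natural to ask whether a well chosen finite reservoir, followed by enough linear memory, makes a readout of low degree universal.

The known limitations do not decide this. Dambre et al.\ \cite{Dambre} bound the total processing capacity of a system with independent inputs by the number of variables that enter a linear readout. This is the usual basis for the trade-off between memory and nonlinearity (see also \cite{Inubushi,Grading}), but that number is infinite once delays are unlimited. For readouts of degree one the question belongs to spectral multiplicity theory, where positive entropy is a known obstruction \cite{CFS,Iwanik,BurguetShi}; see \cite{KoltaiKunde} for the link with linear prediction. We claim no novelty in that case. Multiplicity arguments stop at degree two, since the products of two delayed values of one scalar signal can already have infinite multiplicity.

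Our purpose is {\it to find the exact relation between the number of neurons, the degree of the readout, the memory of the task, and the entropy of the input}. It is expressed by the function
\begin{equation}\label{eq:C}
C(a,b):=(a+b)\log(a+b)-a\log a-b\log b .
\end{equation}
Three statements are proved.

The first and main one, Theorem~\ref{thm:main}, says that the tasks with memory $K$ can be solved with $N$ neurons and degree $d$ when $C(N,d/K)$ exceeds the entropy rate $h$ of the input, and cannot be solved when it is smaller than $h$. This holds as $K\to\infty$, however $N$ and $d$ vary with $K$. The negative half allows any reservoir dynamics and any number of delays. For fixed $N$, the positive half is attained by {\it one reservoir that is optimal for all ergodic input laws at once}.

The second, Theorem~\ref{thm:bounded}, is not asymptotic. It shows that bounded degree rules out universality for every input of positive entropy. This remains so if only convergence in probability is required, or if only the sign of the output matters.

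The third, Theorem~\ref{thm:flow}, shows that the conclusion is reversed when the sampling step is allowed to shrink. For a generic observation of a smooth flow, chaotic or not, degree two suffices.

The proofs use several ideas from other areas. The function \eqref{eq:C} is the capacity of $a$ noiseless bosonic modes that carry $b$ photons on average \cite{YuenOzawa}, and it arises here for the same reason: it counts monomials. The linear algebra in Lemma~\ref{lem:product} is that of Nayak's bound for quantum codes \cite{Nayak}. Multiplying many polynomials before counting dimensions is a device of algebraic complexity theory \cite{ShoupSmolensky}. Proposition~\ref{prop:strong} uses the covering method of Ornstein and Weiss \cite{OrnsteinWeiss}, and Lemma~\ref{lem:code} is a marker construction of the kind used for generator theorems \cite{Krieger}.

\section{Preliminaries}

This section fixes the class of inputs, the systems that process them, and the error criteria.

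\subsection{Notation}
The set $\N$ contains $0$, and $\Z_-$ is the set of nonpositive integers. Logarithms are natural. The symbols $|\cdot|_1$ and $|\cdot|_2$ are norms of vectors, $\|\cdot\|_p$ is the norm of a random variable, and $\mathbf e_w$ is a standard basis vector. We write $\Ent$ for Shannon entropy and $\Ent_2(\varepsilon):=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$.

The function $C$ is continuous, homogeneous of degree one, and increasing in each argument. For $a>0$, $C(a,\cdot)$ is a bijection of $[0,\infty)$, and
\begin{equation}\label{eq:Cupper}
C(a,b)\le b+b\log(1+a/b).
\end{equation}
The number of monomials of degree at most $b$ in $a$ variables is the number of points $\mathbf x\in\N^a$ with $|\mathbf x|_1\le b$. It satisfies
\begin{equation}\label{eq:count}
\binom{a+\lfloor b\rfloor}{a}\le e^{C(a,b)},\qquad
\lim_{L\to\infty}\frac1L\log\binom{aL+\lfloor bL\rfloor}{aL}=C(a,b).
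\end{equation}

\subsection{Stochastic inputs and their entropy}
We work on a probability space $(\Omega,\mathcal F,\P)$ with an invertible, measure preserving, ergodic map $T$. All processes have the form $U_t=U_0\circ T^t$, $t\in\Z$. The input $\mathbf Z$ is such a process with values in $\R^n$.

Fix an alphabet $\Sigma=\{1,\dots,q\}$, $q\ge2$, and a Borel map $\alpha\colon\R^n\to\Sigma$, the {\it quantizer}. Set
\[
A_t:=\alpha(\mathbf Z_t),\qquad W_K:=(A_{-K+1},\dots,A_0),\qquad
h:=\lim_{K\to\infty}\frac{\Ent(W_K)}{K}=\inf_{K\ge 1}\frac{\Ent(W_K)}{K}.
\]
If the input takes finitely many values, $\alpha$ can simply enumerate them. In general, some quantizer has $h>0$ exactly when $\mathbf Z$ has positive Kolmogorov--Sinai entropy. This includes all non-constant causal functions of i.i.d.\ innovations, such as GARCH processes.

We use Birkhoff's ergodic theorem and three other standard facts \cite{Shields}.
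\begin{itemize}
\item {\it Gibbs' inequality.} For every nonzero $\nu\colon\Sigma^\ell\to[0,\infty)$,
\begin{equation}\label{eq:Gibbs}
\ell h\le\Ent(A_1,\dots,A_\ell)\le\log\sum_w\nu(w)+\E[-\log\nu(A_1,\dots,A_\ell)].
\end{equation}
\item {\it The Shannon--McMillan theorem.} For each $\eta>0$ there are sets of at most $e^{(h+\eta)L}$ {\it typical} words of length $L$ that contain $W_L$ with probability tending to one.
\item {\it Rokhlin's lemma.} Unless the law of $A$ is carried by a periodic orbit, for all $L\ge1$ and $\eta>0$ there is a Borel subset of $\Sigma^\Z$ whose first $L$ shifts are disjoint and have total probability greater than $1-\eta$.
\end{itemize}

\subsection{Reservoir systems and signals}
As in \cite{GononOrtega}, a reservoir map $F\colon\R^N\times\R^n\to\R^N$ has the {\it echo state property} if the state equation in \eqref{eq:RC} has exactly one bi-infinite solution for each input sequence. The reservoirs constructed below are Borel maps with this property. Their states depend continuously on the past of the quantized input in the product topology, that is, they have fading memory as filters of $A$.

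The lower bounds hold for a much larger class. An {\it $N$-dimensional signal} is any process $\X_t=\X_0\circ T^t$ with values in $\R^N$. No integrability or causality is assumed. Examples are the input itself, the state of a reservoir with $N$ neurons, and $N$ measurements taken on a larger and possibly noisy physical system in its stationary regime.

\subsection{Polynomial readouts and approximation errors}
Let $\Pol_d(\X)$ be the vector space of real polynomials of total degree at most $d$ in finitely many of the variables $X_t^{(i)}$, $t\in\Z$, $1\le i\le N$. Let $\Pol_d^-(\X)$ be the subspace that uses only times $t\le0$, and let $\cPol_d(\X)$ be the closure of $\Pol_d(\X)$ under convergence in probability.

Every element of $\Pol_d^-(\X)$ is obtained by feeding $\X$ into a delay line, which is the nilpotent linear reservoir of \cite{GononOrtega}, and applying a readout of degree at most $d$. Conversely, feed $\X$ into a linear reservoir of any dimension whose state $\sum_{k\ge0}B^kc\,\X_{-k}$ converges in probability. Then every readout of degree at most $d$ gives an element of $\cPol_d(\X)$.

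A {\it task} with memory $K$ is a function $H\colon\Sigma^K\to[-1,1]$. Binary tasks, with values in $\{-1,1\}$, are denoted by $\sigma$, and $\avg_\sigma$ is the uniform average over all of them. For a fixed $p$, define
\begin{align*}
e_K^-(\X,d)&:=\avg_\sigma\ \inf_{Y\in\cPol_d(\X)}\|\sigma(W_K)-Y\|_p,\\
e_K^+(\X,d)&:=\sup_H\ \inf_{Y\in\Pol_d^-(\X)}\|H(W_K)-Y\|_p .
\end{align*}
Then $e_K^-\le e_K^+\le1$, where $1$ is the error of the zero output on a binary task. We prove lower bounds for $e_K^-$ and upper bounds for $e_K^+$. By stationarity, the same bounds hold in the time-uniform filter norm of \cite{GononOrtega}.

\section{The Degree Required for $L^p$-Universality}

The following theorem is the main result. Part (i) is proved in Sections~\ref{sec:ineq} and~\ref{sec:below}, and part (ii) in Sections~\ref{sec:optimal} and~\ref{sec:large}.

\begin{theorem}\label{thm:main}
Let $p\in(1,\infty)$ and let $(N_K)$ and $(d_K)$ be sequences of positive integers.
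\begin{enumerate}
\item[(i)] Suppose that $\limsup_K C(N_K,d_K/K)<h$. Then any signals $\X^K$ of dimension $N_K$ satisfy
\[
\liminf_{K\to\infty}e_K^-(\X^K,d_K)>0 .
\]
If $\X^K=\X$ does not depend on $K$, then $e_K^-(\X,d_K)\to1$.
\item[(ii)] Suppose that $\liminf_K C(N_K,d_K/K)>h$. Then there are reservoirs with $N_K$ neurons and the echo state property whose states $\X^K$ satisfy
\[
\lim_{K\to\infty}e_K^+(\X^K,d_K)=0 .
\]
If $N_K=N$ is constant, a single reservoir suffices. It depends only on $N$ and the quantizer, and not on $K$, $(d_K)$, $p$, or the law of the input.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $N$, let $\delta_N(h)$ be the solution of $C(N,\delta)=h$. The error of the optimal reservoir jumps from one to zero at the degree $\delta_N(h)K$. Since $\delta_N(h)\sim h/\log N$ for $h>0$, additional neurons lower this degree only logarithmically. For independent fair bits, $\delta_N\approx0.294$, $0.086$, and $0.053$ when $N=1$, $10^2$, and $10^4$, respectively. For fixed $d$, one has $C(e^{\rho K},d/K)\to\rho d$, so the critical number of neurons is $e^{(h/d+o(1))K}$, whatever the number of delays.
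\end{remark}

\subsection{An entropy inequality for polynomial readouts}\label{sec:ineq}

Dimensions cannot be counted directly, since $\Pol_d(\X)$ is in general infinite dimensional. When the signal and the readout are causal functions of $A$, one could restore finite dimension by conditioning on the remote past. This is of no use for deterministic chaos, where the remote past of the input may determine $W_K$, or when the readout is allowed to answer late. We instead place copies of the readout on many disjoint intervals and multiply them. The range of the delays then enters only as a boundary term.

Fix an $N$-dimensional signal $\X$. A {\it decoder} of length $K$ and degree $d$ is a family $Q=(Q_w)_{w\in\Sigma^K}$ of elements of $\cPol_d(\X)$. Its {\it score} is the random variable
\[
\pi:=Q_{W_K}^2/|Q|_2^2\in[0,1],
\]
with $\pi:=0$ when $Q=0$. The decoder has {\it range} $m$ if all $Q_w$ are polynomials of degree at most $d$ in $\X_{-m},\dots,\X_m$. For $\beta>0$ the inequality $\pi>\beta$ is an open condition on $Q$. Hence any decoder can be replaced by one of finite range, with the same length and degree, at an arbitrarily small loss in $\P(\pi>\beta)$.

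\begin{lemma}\label{lem:product}
Let $I_1,\dots,I_r\subset\{1,\dots,\ell\}$ be disjoint intervals with right endpoints $t_1,\dots,t_r$, and let $u$ be the number of times that they leave uncovered. For each $j$, let $\pi_j$ be the score of a decoder of length $|I_j|$, degree at most $\delta|I_j|$, and range $m$. Put
\[
M_\ell:=\exp C\big(N(\ell+2m),\delta\ell\big).
\]
Then there is a function $\nu\colon\Sigma^\ell\to[0,\infty)$ such that $\sum_w\nu(w)\le M_\ell$ and
\begin{equation}\label{eq:domination}
\nu(A_1,\dots,A_\ell)\ge q^{-u}\prod_{j=1}^r\pi_j\circ T^{t_j}\quad\text{on }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Denote the decoders by $Q^1,\dots,Q^r$. For $w=(w_1,\dots,w_r)\in\prod_j\Sigma^{|I_j|}$ set $G_w:=\prod_jQ^j_{w_j}\circ T^{t_j}$. Each $G_w$ is a polynomial of degree at most $\delta\ell$ in $\X_{1-m},\dots,\X_{\ell+m}$. By \eqref{eq:count}, these functions span a space of dimension at most $M_\ell$. As row rank equals column rank, the vectors $G(\omega)=(G_w(\omega))_w$, $\omega\in\Omega$, span a subspace of the same dimension.

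Let $\Pi$ be the orthogonal projection onto that subspace and set $\nu_0(w):=|\Pi\mathbf e_w|_2^2$. Then $\sum_w\nu_0(w)=\operatorname{trace}\Pi\le M_\ell$, and
\[
G_w^2=\langle G,\Pi\mathbf e_w\rangle^2\le\nu_0(w)|G|_2^2=\nu_0(w)\prod_j|Q^j\circ T^{t_j}|_2^2 .
\]
Take for $w$ the words that $A$ shows on the intervals. This gives $\nu_0(w)\ge\prod_j\pi_j\circ T^{t_j}$, trivially so if one of the norms vanishes. Finally, let $\nu$ assign to a word of length $\ell$ the value of $q^{-u}\nu_0$ at its restriction to the intervals.
\end{proof}

For fixed $m$ we have $\ell^{-1}\log M_\ell\to C(N,\delta)$, so the range disappears in the limit.

\begin{proposition}\label{prop:fano}
Let $\beta\in(0,1)$ and $\varepsilon\in(0,1/2)$. If a decoder of length $K$ and degree $d$ satisfies $\P(\pi>\beta)\ge1-\varepsilon$, then
\begin{equation}\label{eq:fano}
Kh\le C(NK,d)+\log(1/\beta)+\varepsilon K\log q+\Ent_2(\varepsilon).
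\end{equation}
\end{proposition}

\begin{proof}
The right side is continuous in $\varepsilon$, so we may assume that the decoder has finite range. Divide $\{1,\dots,\ell\}$, $\ell=rK$, into $r$ blocks of length $K$. For $J\subset\{1,\dots,r\}$, let $\nu_J$ be given by Lemma~\ref{lem:product} for the blocks indexed by $J$, with $\delta=d/K$. The mixture
\[
\nu:=\sum_J(1-\varepsilon)^{|J|}\varepsilon^{r-|J|}\nu_J
\]
has total mass at most $M_\ell$.

Let $b$ be the random number of indices $j$ with $\pi\circ T^{jK}\le\beta$. Keeping only the term in which $J$ is the set of the other indices, we get
\[
-\log\nu(A_1,\dots,A_\ell)\le r\log\frac1\beta+bK\log q+(r-b)\log\frac1{1-\varepsilon}+b\log\frac1\varepsilon .
\]
This bound is affine and increasing in $b$, and $\E[b]\le\varepsilon r$. Insert it in \eqref{eq:Gibbs}, divide by $r$, and let $r\to\infty$.
\end{proof}

For a fixed signal, even a small probability of success is impossible below the threshold. The reason is that successful intervals of many different lengths can be combined so as to cover almost all times.

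\begin{proposition}\label{prop:strong}
Suppose that $C(N,\delta)<h$. For each large $K$, let $\pi_K$ be the score of a decoder of length $K$ and degree at most $\delta K$. Then $\pi_K\to0$ in probability.
\end{proposition}

\begin{proof}
Otherwise there are $\beta\in(0,1)$ and an infinite set $\mathcal K$ such that $\P(\pi_K>\beta)>\beta$ for $K\in\mathcal K$. We may assume that each of these decoders has finite range. Let $E_K:=\{\pi_K\circ T^K>\beta\}$. With probability at least $\beta$, infinitely many of the events $E_K$, $K\in\mathcal K$, occur.

Fix $\eta\in(0,1/2)$. By ergodicity, for almost every $\omega$ there is $\tau\ge0$ such that $T^\tau\omega$ belongs to infinitely many of these events. Hence there is a pair $(\tau,K)\in\N\times\mathcal K$ with
\begin{equation}\label{eq:pair}
\tau+1\le\eta K,\qquad T^\tau\omega\in E_K .
\end{equation}
Let $B$ be the event that such a pair exists with $\tau+K\le\Lambda$, where the integer $\Lambda$ is so large that $\P(B)\ge1-\eta$. Let $m$ be a common range for the decoders with $K\in\mathcal K$, $K\le\Lambda$.

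We select random intervals in $\{1,\dots,\ell\}$, starting at $t=0$ and stopping at $t=\ell$. If $t\le\ell-\Lambda$ and $T^t\omega\in B$, take the lexicographically first pair that witnesses this, select $\{t+\tau+1,\dots,t+\tau+K\}$, and move to $t+\tau+K$. Otherwise move to $t+1$. The decoder placed on each selected interval has score greater than $\beta$. By \eqref{eq:pair} there are at most $\eta\ell$ intervals, and the number of uncovered times satisfies
\[
u\le\eta\ell+\#\{0\le t<\ell:T^t\omega\notin B\}+\Lambda,\qquad \E[u]\le2\eta\ell+\Lambda .
\]

A family of disjoint intervals is determined by its sets of left and right endpoints. Hence at most $e^{2\ell\Ent_2(\eta)}$ families can be selected. Let $\nu$ be the sum, over these families, of the functions given by Lemma~\ref{lem:product}. Then \eqref{eq:Gibbs} yields
\[
\ell h\le\log M_\ell+2\ell\Ent_2(\eta)+\eta\ell\log(1/\beta)+(2\eta\ell+\Lambda)\log q .
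\]
Divide by $\ell$, let $\ell\to\infty$, and then let $\eta\to0$. We obtain $h\le C(N,\delta)$, a contradiction.
\end{proof}

\subsection{Approximation errors below the threshold}\label{sec:below}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first turn approximations of binary tasks into a decoder and then apply the two propositions.

{\it Step 1:} Let $p'<\infty$ be the conjugate exponent of $p$. Khintchine's inequality gives a constant $\kappa$, depending only on $p$, such that $(\avg_\sigma|\sum_wa_w\sigma(w)|^{p'})^{1/p'}\le\kappa|a|_2$ for all real vectors $a$. By duality, any real numbers $y_\sigma$ satisfy
\begin{equation}\label{eq:khintchine}
\Big(\sum_w\big(\avg_\sigma y_\sigma\sigma(w)\big)^2\Big)^{1/2}\le\kappa\big(\avg_\sigma|y_\sigma|^p\big)^{1/p}.
\end{equation}
Choose $Y_\sigma\in\cPol_{d_K}(\X^K)$ such that each error $\|Y_\sigma-\sigma(W_K)\|_p$ is at most $1$ and their average $\varepsilon_K$ is at most $e_K^-(\X^K,d_K)+1/K$. Define a decoder by
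\[
Q_w:=\avg_\sigma Y_\sigma\,\sigma(w),
\]
and let $\pi_K$ be its score. The average of $\sigma(v)\sigma(w)$ is $1$ for $v=w$ and $0$ otherwise. Therefore \eqref{eq:khintchine}, applied to $y_\sigma=Y_\sigma-\sigma(W_K)$, gives
\begin{equation}\label{eq:Qclose}
\E\big[|Q-\mathbf e_{W_K}|_2^p\big]\le\kappa^p\varepsilon_K .
\end{equation}

{\it Step 2:} If $|Q-\mathbf e_{W_K}|_2\le1/2$, then $\pi_K\ge3/4$. Hence $\P(\pi_K>1/2)\ge1-(2\kappa)^p\varepsilon_K$. Suppose that $e_K^-(\X^K,d_K)\to0$ along a subsequence. Then Proposition~\ref{prop:fano} applies along it with $\beta=1/2$ and any fixed $\varepsilon\in(0,1/2)$, and gives
\[
h\le\limsup_KC(N_K,d_K/K)+\varepsilon\log q .
\]
For small $\varepsilon$ this contradicts the hypothesis.

{\it Step 3:} Now let the signal be fixed. There is $\delta$ with $C(N,\delta)<h$ and $d_K\le\delta K$ for large $K$. We have $Q_{W_K}=1+\avg_\sigma(Y_\sigma-\sigma(W_K))\sigma(W_K)$ and $Q_{W_K}\le|Q|_2\sqrt{\pi_K}$. By H\"older's inequality and \eqref{eq:Qclose},
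\[
1-\varepsilon_K\le\E[Q_{W_K}]\le(1+\kappa)\|\sqrt{\pi_K}\|_{p'} .
\]
The right side tends to zero by Proposition~\ref{prop:strong} and bounded convergence. Thus $e_K^-(\X,d_K)\to1$.
\end{proof}

\subsection{Readouts of bounded degree}

If arbitrary accuracy is required, the lower bound holds for every $K$ and for much weaker notions of approximation.

\begin{theorem}\label{thm:bounded}
Let $\X$ be an $N$-dimensional signal and let $K,d\ge1$.
\begin{enumerate}
\item[(i)] If $\cPol_d(\X)$ contains every function of $W_K$, then $h\le C(N,d/K)$. In particular,
\begin{equation}\label{eq:explicit}
d\ge\delta_N(h)K\qquad\text{and}\qquad N\ge\frac dK\big(e^{hK/d-1}-1\big).
\end{equation}
\item[(ii)] If $\inf_{Y\in\Pol_d(\X)}\P(\sigma(W_K)Y\le0)=0$ for every binary task $\sigma$, then $h\le2C(N,d/K)$.
\end{enumerate}
Consequently, if $h>0$ and $\X$ and $d$ are fixed, both hypotheses fail for all large $K$.
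\end{theorem}

\begin{proof}
In (i), the indicators of the events $\{W_K=w\}$ form a decoder with score $1$. Let $\beta\to1$ and $\varepsilon\to0$ in \eqref{eq:fano}. The second inequality in \eqref{eq:explicit} then follows from \eqref{eq:Cupper}.

For (ii) we use Forster's theorem \cite{Forster}: a real $a\times b$ matrix with sign pattern $S\in\{-1,1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|S\|$, where $\|S\|$ is the spectral norm. If the rows of $S$ are orthogonal, this lower bound equals $\sqrt a$.

Given $\varepsilon\in(0,1/2)$, choose $Y_\sigma\in\Pol_d(\X)$ such that the event $E:=\{\sigma(W_K)Y_\sigma>0\text{ for all }\sigma\}$ has probability at least $1-\varepsilon$. Let $m$ be a common range of these polynomials, and use the blocks from the proof of Proposition~\ref{prop:fano}. For $J\subset\{1,\dots,r\}$, let $\mathcal W_J$ be the set of tuples $(w_j)_{j\in J}$ shown on these blocks by some $\omega$ with $T^{jK}\omega\in E$ for all $j\in J$. Pick one such $\omega$ for each tuple.

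Consider the matrix with rows indexed by $\mathcal W_J$, columns indexed by all tuples $(\sigma_j)_{j\in J}$, and entries $\prod_{j\in J}Y_{\sigma_j}(T^{jK}\omega)$. Its rank is at most $M_\ell$, by the count in Lemma~\ref{lem:product}. Its sign pattern $\prod_{j\in J}\sigma_j(w_j)$ has orthogonal rows. Hence $|\mathcal W_J|\le M_\ell^2$.

Let $\nu_J$ be $q^{-K(r-|J|)}$ on the words whose restriction lies in $\mathcal W_J$, and zero elsewhere. Its mass is at most $M_\ell^2$. The computation in Proposition~\ref{prop:fano} now gives $Kh\le2C(NK,d)+\varepsilon K\log q+\Ent_2(\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Ergodicity is not used in Proposition~\ref{prop:fano} or in Theorem~\ref{thm:bounded}. Positive entropy cannot be omitted from the last assertion. For an irrational rotation and a bounded observation with no vanishing Fourier coefficient, the linear span of the delays is already dense in $L^2$.
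\end{remark}

\subsection{One reservoir that is optimal for all input laws}\label{sec:optimal}

Fix $N$. A {\it code} with window $m$ is a map $\psi\colon\Sigma^m\to\N^N$. It acts on $a\in\Sigma^\Z$ by $\psi_t(a):=\psi(a_{t-m+1},\dots,a_t)$. We call it {\it faithful} if two distinct sequences that differ at only finitely many times always have distinct images. By Lemma~\ref{lem:code} in the appendix, whenever $C(N,\delta)>h$ there is a faithful code with $\E[|\psi_0(A)|_1]<\delta$.

Such a code sends typical words of length $K$ to lattice points of norm at most $\delta K$, and every function of those points is a polynomial of degree at most $\delta K$. Three difficulties remain. The code reveals the input with a delay, it depends on the input law, and an interpolating polynomial may be so large on atypical words that its $L^p$ error is not small. We overcome the first two by using algebraically independent state values, which interpolate at least as well as any particular code. For the third, the state carries flags that let the readout switch itself off on atypical words.

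Enumerate all pairs $(\psi^i,\lambda_i)$, $i\ge1$, made of a faithful code and a positive rational number. By repeating pairs with the code $\psi_t(a)=a_t\mathbf e_1$, we can arrange that $\psi^i$ has window at most $i$. Put $k_j:=2^{j^4}$ for $j\ge0$. Given $a\in\Sigma^\Z$ and $1\le i\le j$, call a time $s$ {\it $(i,j)$-light} if
\[
\sum_{t=s-K+1}^{s}|\psi^i_t(a)|_1\le\lambda_iK\qquad\text{for all }k_j\le K<k_{j+1}.
\]
The {\it flag} $b_t^{i,j}(a)$, of {\it level} $j$, equals $1$ if some $s\in[t-k_{j-1},t]$ is $(i,j)$-light, and $0$ otherwise. Flags have two properties:
\begin{enumerate}
\item[(F1)] $b_t^{i,j}$ depends only on the last $3k_{j+1}$ letters up to time $t$.
\item[(F2)] $b_t^{i,j}$ changes its value at most $2K/k_{j-1}+2$ times within $K$ consecutive times, because every maximal run of ones is longer than $k_{j-1}$.
\end{enumerate}
The {\it symbol} of level $j$ at time $t$ is
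\[
S_t^j(a):=\big(a_{t-j+1},\dots,a_t,\ (b_t^{i,l}(a))_{1\le i\le l\le j}\big)\in\Sc_j:=\Sigma^j\times\{0,1\}^{j(j+1)/2}.
\]
It determines the symbols of lower level at the same time. A map $\varphi\colon\Sc_j\to\R^N$ is {\it free} if its $N|\Sc_j|$ entries are algebraically independent over $\Q$.

\begin{proposition}\label{prop:interp}
For each $i$ there is a function $D_i(K)=\lambda_iK+o(K)$ with the following property. Let $j\ge\max\{i,2\}$, let $k_j\le K<k_{j+1}$, and let $\varphi\colon\Sc_j\to\R^N$ be free. For every task $H$ with memory $K$ there is a polynomial $R$ of degree at most $D_i(K)$ such that
\begin{equation}\label{eq:interp}
R\big(\varphi(S^j_{-K+1}(a)),\dots,\varphi(S^j_0(a))\big)=b_0^{i,j}(a)\,H(a_{-K+1},\dots,a_0)\qquad\text{for all }a\in\Sigma^\Z .
\end{equation}
\end{proposition}

\begin{proof}
Let $I:=\{-K+1,\dots,0\}$. A {\it trace} is a sequence $S=(S_t^j(a))_{t\in I}$ produced by some $a$. The right side of \eqref{eq:interp} is a function of the trace. For $\theta\colon\Sc_j\to\R^N$ we write $\theta(S):=(\theta(S_t))_{t\in I}\in\R^{NK}$.

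The {\it key times} of a trace are the first $3k_{j-1}$ times of $I$, the time $0$, and both members of each pair of consecutive times of $I$ between which a flag of level $j-1$ or $j$ changes. The {\it skeleton} of the trace is the set of pairs $(t,S_t)$ with $t$ a key time. By (F2), a skeleton has at most
\[
\gamma(K):=3k_{j-1}+1+8j(K/k_{j-2}+1)
\]
elements. Define
\[
D_i^0(K):=\lambda_iK+k_{j-1}\max|\psi^i|_1,\qquad D_i(K):=D_i^0(K)+|\Sc_j|\gamma(K).
\]
Since $|\Sc_j|\le q^j2^{j^2}$, both $|\Sc_j|k_{j-1}/k_j$ and $j|\Sc_j|/k_{j-2}$ tend to zero. Hence $D_i(K)=\lambda_iK+o(K)$. We interpolate on the traces with a given skeleton and then combine the skeletons.

{\it Step 1:} Let $\Gamma$ be a skeleton in which $b_0^{i,j}=1$, and let $\Tc$ be the set of traces with skeleton $\Gamma$. The window of $\psi^i$ is at most $j$, so $\psi^i$ can be viewed as a map on $\Sc_j$. There is a light time in $[-k_{j-1},0]$, and therefore
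\[
|\psi^i(S)|_1\le D_i^0(K)\qquad\text{for }S\in\Tc .
\]
We claim that $S\mapsto\psi^i(S)$ is injective on $\Tc$. A trace records the letters at times $-K-j+2,\dots,0$. Two traces in $\Tc$ have the same first and last symbols, so they share their first $j$ and their last $j$ letters. Extend the two strings of letters to $\Z$ in the same way. If the traces have the same image, the two extended sequences have the same code at all times. By faithfulness, the letters agree.

The flags of level at most $j-2$ agree at the first $3k_{j-1}$ times because these are key times. They agree at later times by (F1). The flags of levels $j-1$ and $j$ are determined by the skeleton, which lists their initial values and all their changes. This proves the claim.

{\it Step 2:} For $\mathbf x\in\N^{NK}$, consider the Newton polynomial $B_{\mathbf x}(\mathbf y):=\prod_l\binom{y_l}{x_l}$, of degree $|\mathbf x|_1$. It equals $1$ at $\mathbf x$ and vanishes at every other $\mathbf y\in\N^{NK}$ with $|\mathbf y|_1\le|\mathbf x|_1$. The function
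\[
\Delta(\theta):=\det\big(B_{\psi^i(S)}(\theta(S'))\big)_{S,S'\in\Tc}
\]
is a polynomial with rational coefficients in the entries of $\theta$. At $\theta=\psi^i$, Step 1 shows that the matrix is triangular with unit diagonal when the traces are ordered by $|\psi^i(S)|_1$. Thus $\Delta$ is not the zero polynomial, and $\Delta(\varphi)\ne0$ because $\varphi$ is free. It follows that every function on $\Tc$ is a polynomial in $\varphi(S)$ of degree at most $D_i^0(K)$.

{\it Step 3:} The first coordinate of $\varphi$ is injective on $\Sc_j$. A product of univariate Lagrange polynomials therefore gives a polynomial $L_\Gamma$, of degree at most $|\Sc_j|\gamma(K)$, such that $L_\Gamma(\varphi(S))$ is $1$ if $S_t=v$ for all $(t,v)\in\Gamma$, and $0$ otherwise. In the first case $S$ has all the flag changes recorded in $\Gamma$, so its skeleton contains $\Gamma$.

List the skeletons with $b_0^{i,j}=1$ by nondecreasing cardinality and start from $R=0$. For each $\Gamma$ in turn, add to $R$ a term $L_\Gamma R_\Gamma$, where $R_\Gamma$ is chosen by Step 2 so that \eqref{eq:interp} holds on the traces with skeleton $\Gamma$. This term vanishes on the traces treated earlier, since their skeletons do not contain $\Gamma$. It also vanishes on the traces with $b_0^{i,j}=0$, since $0$ is a key time. The final polynomial satisfies \eqref{eq:interp} and has degree at most $D_i(K)$.
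\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for constant $N$]
The reservoir stores the symbols of all levels at widely separated scales.

{\it Step 1:} Choose maps $\chi_j\colon\Sc_j\to[0,1]^N$, $j\ge1$, whose entries are jointly algebraically independent over $\Q$. For positive rationals $s_1,s_2,\dots$, define
\[
\varphi_j:=\sum_{l=1}^js_l\chi_l\colon\Sc_j\to\R^N,
\]
where $\chi_l$ is applied to the symbol of level $l$. The entries of $\chi_j$ are algebraically independent over the field generated by those of $\chi_1,\dots,\chi_{j-1}$. Hence $\varphi_j$ is free.

Take $s_1=s_2=1$, and suppose that $s_1,\dots,s_j$ have been chosen, with $j\ge2$. For each $i\le j$, each $K\in[k_j,k_{j+1})$, and each binary task with memory $K$, fix a polynomial given by Proposition~\ref{prop:interp} for $\varphi_j$. There are finitely many such polynomials and finitely many traces. So there is $\rho_j>0$ such that moving each coordinate of a point $\varphi_j(S)$ by at most $\rho_j$ changes the value of each polynomial by at most $1/j$. We also require that distinct values of $\varphi_j$ be more than $2\rho_j$ apart in the maximum norm. Choose a positive rational $s_{j+1}\le\min\{s_j,\rho_j\}/2$.

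These choices ensure that $\sum_{l>j}s_l\le\rho_j$ for $j\ge2$. Thus
\[
\Phi(a):=\lim_{j\to\infty}\varphi_j(S_0^j(a))
\]
is a uniform limit of functions of finitely many letters, and defines a continuous map $\Sigma^{\Z_-}\to\R^N$. Different pasts have different symbols at all large levels, so $\Phi$ is injective. By Lemma~\ref{lem:reservoir}, $\X_t:=\Phi(\dots,A_{t-1},A_t)$ is the state of a reservoir with $N$ neurons and the echo state property. The construction has used neither the input law nor $p$.

{\it Step 2:} Now let the law and $(d_K)$ be given. Choose a rational $\delta$ with $\delta_N(h)<\delta<\liminf_Kd_K/K$. By Lemma~\ref{lem:code} there is $i$ with $\lambda_i=\delta$ and $\E[|\psi_0^i(A)|_1]<\delta$. By the ergodic theorem, almost surely the time $0$ is $(i,j)$-light for all large $j$. Hence $\P(b_0^{i,j}(A)=0)\to0$.

Let $K$ be large and let $k_j\le K<k_{j+1}$. Then $j\ge i$ and $D_i(K)\le d_K$. The polynomial $R$ fixed in Step 1 for $i$, $K$, and $\sigma$ satisfies
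\[
\big|R(\X_{-K+1},\dots,\X_0)-b_0^{i,j}(A)\,\sigma(W_K)\big|\le1/j\quad\text{on }\Omega .
\]
Every task is a convex combination of binary ones. Therefore
\[
e_K^+(\X,d_K)\le1/j+\P(b_0^{i,j}(A)=0)^{1/p}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Reservoirs of growing size}\label{sec:large}

When the number of neurons tends to infinity, it is enough to let each neuron detect one word.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}(ii)]
We must show that the infimum of $e_K^+$ over reservoirs with $N_K$ neurons tends to zero. Every subsequence has a further subsequence along which $N_K$ is constant or tends to infinity. The previous proof applies along subsequences and covers the first case. So assume that $N=N_K\to\infty$, write $d=d_K$, and choose $\eta>0$ with $C(N,d/K)\ge h+3\eta$ for large $K$.

By \eqref{eq:Cupper}, $C(N,x)\le x\log N+x+x\log(1+1/x)$. The last two terms add up to less than $\eta$ for small $x$, whereas $x\log N\to\infty$ if $x$ stays away from zero. Hence $d\log N\ge(h+2\eta)K$ for large $K$. Put
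\[
L:=\Big\lfloor\frac{\log N}{h+\eta}\Big\rfloor,\qquad
L':=\min\Big\{L,\Big\lceil\frac{\log N}{2\log q}\Big\rceil\Big\},\qquad
r:=\lceil K/L\rceil .
\]
There is a constant $\zeta\in(0,1)$ such that $K/L\le(1-\zeta)d$ for large $K$. Thus $r\le d$ and $d-r+1>\zeta d$. Moreover, $L/L'$ is bounded by an integer $c$ independent of $K$.

Choose at most $e^{(h+\eta/2)L}=o(N)$ typical words of length $L$, with total probability $1-o(1)$. To each of them, and to each of the $q^{L'}=o(N)$ words of length $L'$, assign a neuron that indicates whether the word has just been read. Let one more neuron hold $\sum_{k\ge0}(2q)^{-k}A_{t-k}$, and set the remaining neurons to zero. The resulting state is a continuous injective function of the past of $A$, so Lemma~\ref{lem:reservoir} applies.

Divide a word of length $rL$ into $r$ blocks of length $L$. If $b$ of them are atypical, the indicator of the word is a monomial of degree at most $r+cb$ in past states. Indeed, a typical block needs one neuron, and any block is covered by at most $c$ of its subwords of length $L'$. Now let $b$ be the number of atypical blocks of $W_{rL}$. Summing over words shows that $H(W_K)\mathbf 1_{\{r+cb\le d\}}\in\Pol_d^-(\X^K)$ for every task $H$. Since $\E[b]=o(r)$, Markov's inequality gives
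\[
e_K^+(\X^K,d)^p\le\P(cb\ge d-r+1)\le\frac{c\,\E[b]}{\zeta d}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}
Part (ii) is an existence result, like a coding theorem. The reservoir of Section~\ref{sec:optimal} relies on exact real states. We do not claim that its readouts are well conditioned, or that an echo state network with $N$ neurons attains the threshold. The construction shows that the lower bound, which does apply to all such networks, cannot be improved in general.
\end{remark}

\subsection{Quadratic readouts in continuous time}

Many inputs arise by sampling an observation of a flow. At a fixed sampling step, Theorem~\ref{thm:bounded} excludes every bounded degree as soon as the invariant measure has positive entropy. We now show that degree two suffices if the step can be reduced. Genericity is meant in the sense of Baire, as in the theorem of Takens \cite{Takens}, which needs an arbitrary continuous readout. The proof borrows from signal processing the recovery of an amplitude by a quadratic expression in derivatives \cite{Kaiser}.

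\begin{theorem}\label{thm:flow}
Let $V$ be a smooth vector field with flow $(\phi_t)$ on a compact smooth manifold $\Mc$ without boundary, and let $k\in\N\cup\{\infty\}$. For a residual set of observations $f\in C^k(\Mc)$, the uniform closure of
\[
\mathcal Q(f):=\operatorname{span}\big\{(f\circ\phi_{-s})(f\circ\phi_{-t}):s,t\in\Q\cap[0,1]\big\}
\]
contains every continuous function that vanishes at the zeros of $V$. For these $f$, the space $\mathcal Q(f)$ is dense in $L^p(\mu)$ for all $p\in[1,\infty)$ and all Borel probability measures $\mu$ that give no mass to the zeros of $V$.
\end{theorem}

\begin{proof}
{\it Step 1:} A flow box is an open set carrying a smooth function $\tau$ with $V\tau=1$. Flow boxes cover $\{V\ne0\}$. Consider the squares $g^2$ of smooth functions with compact support in a flow box. Their span is uniformly dense among the continuous functions that vanish on $\{V=0\}$. To see this, approximate such a function by one with compact support in $\{V\neq0\}$ and split it with a partition of unity. Then approximate the square roots of the positive and negative parts of each piece by smooth functions. By separability, countably many $g$ suffice.

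For each such $g$ and each rational $\varepsilon>0$, the set of $f$ for which $g^2$ is at uniform distance less than $\varepsilon$ from $\mathcal Q(f)$ is open in $C^k(\Mc)$. By Baire's theorem, it remains to prove that this set is dense.

{\it Step 2:} Let $f_0$ be smooth, let $m\ge1$ be an integer, and set
\[
f_\lambda:=f_0+\lambda^{-m}g\cos(\lambda\tau).
\]
Then $f_\lambda\to f_0$ in $C^{m-1}(\Mc)$ as $\lambda\to\infty$. Write $\vartheta:=\lambda\tau+(m+1)\pi/2$. The Leibniz rule gives, uniformly on $\Mc$,
\[
\lambda^{-1}V^{m+1}f_\lambda=g\cos\vartheta+O(1/\lambda),\qquad
\lambda^{-2}V^{m+2}f_\lambda=-g\sin\vartheta+O(1/\lambda).
\]
The sum of the squares of these two functions is $g^2+O(1/\lambda)$. For fixed $\lambda$, both derivatives are uniform limits of backward difference quotients along the flow with rational steps. Hence that sum lies in the closure of $\mathcal Q(f_\lambda)$, and $f_\lambda$ belongs to the open set of Step 1 for large $\lambda$. Since $m$ is arbitrary and smooth functions are dense in $C^k(\Mc)$, that set is dense.

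The last assertion holds because the continuous functions with compact support in $\{V\ne0\}$ are dense in $L^p(\mu)$.
\end{proof}

\begin{remark}
Degree two cannot be lowered in general. For an invariant measure, the linear span of the delays lies in one cyclic subspace of the Koopman group, so it is not dense in $L^2$ unless the spectrum is simple. The price of degree two is given by Theorem~\ref{thm:bounded}. Taking $N$ equally spaced samples per unit of time produces an $N$-dimensional signal for the map $\phi_1$. By \eqref{eq:explicit}, approximating all tasks with memory $K$ to arbitrary accuracy requires a sampling rate of at least $(2/K)(e^{hK/2-1}-1)$.
\end{remark}

\section{Conclusion}

Polynomial readouts give $L^p$-universality, and we have determined how their degree has to grow. For a stationary ergodic input, the number of neurons $N$, the degree $d$, the memory $K$, and the entropy rate $h$ are tied by the single relation $C(N,d/K)=h$. Linear memory placed between the reservoir and the readout cannot move this threshold. For each $N$ one reservoir attains it for all input laws.

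When the entropy is positive, a reservoir of fixed size therefore needs a degree proportional to the memory, and a readout of fixed degree needs exponentially many neurons. For generic observations of flows, the sampling rate can take the place of the neurons and quadratic readouts are enough.

Three questions are left open: whether Theorem~\ref{thm:main}(i) holds for $p=1$, how close randomly generated echo state networks come to the threshold, and what the corresponding law is for neural network readouts.

\appendix[Auxiliary Lemmas]

\begin{auxlemma}\label{lem:reservoir}
Let $\Phi\colon\Sigma^{\Z_-}\to\R^N$ be continuous and injective. There is a Borel reservoir map $F$ with the echo state property whose solution is $\mathbf x_t=\Phi(\dots,\alpha(\mathbf z_{t-1}),\alpha(\mathbf z_t))$.
\end{auxlemma}

\begin{proof}
The map $\Phi$ is a homeomorphism onto a compact set $\mathcal D$. Define
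\[
F(\Phi(a),\mathbf z):=\Phi(\dots,a_{-1},a_0,\alpha(\mathbf z)),
\]
and let $F(\mathbf x,\mathbf z)$ be one fixed element of $\mathcal D$ for $\mathbf x\notin\mathcal D$. The sequence in the statement is a solution. Any solution takes values in $\mathcal D$ and so has the form $\mathbf x_t=\Phi(a^t)$. By injectivity, $a^t$ is obtained by appending $\alpha(\mathbf z_t)$ to $a^{t-1}$. Iterating this relation determines every letter of $a^t$.
\end{proof}

\begin{auxlemma}\label{lem:code}
If $C(N,\delta)>h$, there is a faithful code $\psi$ with values in $\N^N$ and $\E[|\psi_0(A)|_1]<\delta$.
\end{auxlemma}

\begin{proof}
If $A$ is almost surely periodic with period $L$, let $\psi_t(a)$ be $0$ when $a_t=a_{t-L}$ and $a_t\mathbf e_1$ otherwise. This code has mean zero, and it distinguishes two sequences at the first time at which they differ. From now on assume that $A$ is not periodic. Choose $\delta'<\delta$ with $C(N,\delta')>h$, and $\eta\in(0,1)$ with $\delta'+2q\eta<\delta$.

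{\it Step 1:} List the words of length $L$ by nonincreasing probability and the points of $\N^{NL}$ by nondecreasing norm $|\cdot|_1$. Matching the two lists gives an injection $c\colon\Sigma^L\to\N^{NL}$. At least $q^L$ points have norm at most $qL$, so $|c|_1\le qL$. By \eqref{eq:count} and the Shannon--McMillan theorem, for large $L$ we have $|c(W_L)|_1\le\delta'L$ with probability at least $1-\eta$. Fix such an $L$. Then
\[
\E[|c(A_1,\dots,A_L)|_1]\le(\delta'+q\eta)L .
\]

{\it Step 2:} Take the set given by Rokhlin's lemma for $L$ and $\eta$, and approximate it by a set that depends on finitely many coordinates. After a shift, these coordinates are nonpositive. Call $s$ a {\it marker} of $a\in\Sigma^\Z$ if the shifts of $a$ visit the approximating set at time $s$ and at none of the preceding $L-1$ times. Being a marker depends on finitely many letters up to time $s$, and markers are at least $L$ apart in every sequence. If the approximation is close enough, then $L\,\P(0\text{ is a marker})>1-\eta$.

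The events $\{-l\text{ is a marker}\}$, $0\le l<L$, are disjoint. On one of them the integral of $|c(A_1,\dots,A_L)|_1$ is at most $\delta'+q\eta$. Delaying all markers by that $l$ preserves the properties above and ensures that
\[
\E\big[|c(A_1,\dots,A_L)|_1\mathbf 1_{\{0\text{ is a marker}\}}\big]\le\delta'+q\eta .
\]

{\it Step 3:} Each marker $s$ opens a block $\{s+1,\dots,s+L\}$, and these blocks are disjoint. On a block set $(\xi_{s+1},\dots,\xi_{s+L}):=c(a_{s+1},\dots,a_{s+L})$, viewed as $L$ vectors in $\N^N$. Outside the blocks set $\xi_t:=a_t\mathbf e_1$. Then $\psi_t:=\xi_{t-L}$ depends on finitely many letters up to time $t$ and defines a code. A given time is outside the blocks with probability less than $\eta$. By stationarity,
\[
\E[|\psi_0(A)|_1]\le(\delta'+q\eta)+q\eta<\delta .
\]
Finally, suppose that two sequences first differ at time $t$. They have the same markers before $t$. So either $t$ lies in the same block for both, or it lies in no block for either. In the first case their images differ because $c$ is injective, and in the second they differ in $\xi_t$. Hence $\psi$ is faithful.
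\end{proof}

\end{document}
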